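# Limits on Input Magnitude, Input Delay and Inter-Event Time for Strict-Feedback Systems with Time-Varying Lipschitz Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of keeping the output of an $n$th-order strict-feedback system in a prescribed band with a bounded input. The system starts at rest and has unit control coefficients. Each equation contains a bounded disturbance and an unknown Lipschitz term that may vary arbitrarily in time. Fix the band and the uncertainty bounds. We prove that, over all causal control laws, the least input magnitude is $\exp(\frac{\pi}{3}n^{3/2}+O(n\ln n))$. The largest input delay and the largest minimum inter-event time are both $\exp(-\frac{\pi}{2}\sqrt n+O(\ln n))$. One event-triggered linear state feedback attains the three rates simultaneously. The limits hold even for nonlinear laws that know the current total disturbance exactly. Finally, we show that if only the output is measured, the optimal rates worsen to $\exp(\Theta(n^2))$ and $\exp(-\Theta(n))$. A law based on an extended state observer attains these orders.

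**Key words:** Strict-feedback system; Fundamental limit; Event-triggered control; Extended state observer; Input delay; Input saturation

## 1 Introduction

Uncertain strict-feedback systems are usually controlled by nested loops. Backstepping (Krstić et al., 1995) and dynamic surface control (Swaroop et al., 2000) stabilize one equation at a time, and an extended state observer (ESO) is often added to estimate the unmodeled dynamics (Han, 2009). The stability proofs require each new loop to dominate the earlier ones, so the gains increase quickly with the number of stages.

The platoon controller of Liu et al. (2022) is a clear example. It combines dynamic surface control with an event-triggered ESO to keep each spacing error in a given band. Already for a third-order vehicle, its sufficient conditions make the bandwidth of the second filter grow like the fourth power of that of the first. Those authors note that large gains may saturate the input, and they leave input delay and saturation open. A more basic question therefore arises, even for one controlled system. How much of the growth comes from the design method, and how much is forced on every control law?

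Many sufficient conditions are available. Triangular systems with linear growth can be stabilized by linear state feedback (Tsinias, 1991), by output feedback (Qian and Lin, 2002) and by sufficiently fast sampled-data feedback (Qian and Du, 2012). Berger et al. (2025) obtain prescribed performance under sufficiently small delays. Astolfi and Marconi (2015) reduce the powers of the gain parameter used in high-gain observers. For known dynamics, predictors can compensate arbitrarily long delays (Karafyllis and Krstić, 2012).

Negative results are fewer. Sussmann and Kokotović (1991) study the peaking caused by fast stabilization. Guo (2002) surveys the limits of discrete-time and sampled-data feedback under Lipschitz uncertainty. Tsiamis et al. (2022) show that learning to control a linear system can be exponentially hard in its controllability index. These works do not determine how the optimal input magnitude, delay or inter-event time of an uncertain strict-feedback system depends on its order.

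In this paper, we determine these three quantities for systems with unit control coefficients, bounded disturbances and arbitrarily time-varying Lipschitz uncertainty. Let $L\ge1$ be the Lipschitz constant, $D$ the disturbance bound and $\delta$ the half-width of the band. Everything is governed by the frequencies

$$
\nu_j=L\exp\sqrt{\Lambda^2+\pi^2j/4},\qquad \Lambda=\ln(\omega/L),\qquad \omega=L+D/\delta. \tag{1}
$$

For large $n$, the least input magnitude is $D\nu_2\cdots\nu_n$ up to a factor $n^{O(n)}$. The largest delay and the largest minimum inter-event time are $1/\nu_n$ up to a factor $n^{O(1)}$. These estimates are uniform in $L$, $D$ and $\delta$. We then show that an observer cannot replace the state sensors at comparable cost. For fixed $L,D,\delta$, measuring only the output changes the exponents from $n^{3/2}$ and $\sqrt n$ to order $n^2$ and $n$.

The pattern (1) resembles the root-exponential clustering of poles in rational approximation, which goes back to Newman (1964); see Trefethen et al. (2021) for its tapered form. We also use a classical interpolation inequality of the type proved by Gorny (1939). The main new step is an inequality in the opposite direction (Lemma 3). It shows that causality forces the logarithms of the state amplitudes to bend upward at a definite rate.

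Section 2 states the problem, Section 3 gives the control laws, Section 4 presents the results and Section 5 concludes. All proofs are in the appendices.

## 2 Problem formulation

For $n\ge2$, consider

$$
\dot x_i=x_{i+1}+q_i,\qquad q_i=f_i(t,x_1,\dots,x_i)+\sigma_i(t),\qquad i=1,\dots,n, \tag{2}
$$

where $x_1$ is the output, $x_{n+1}=u$ is the input and $q_i$ is the total disturbance of stage $i$. Unless stated otherwise, $x(0)=0$. The uncertainty $w=(f,\sigma)$ ranges over all pairs satisfying the following assumptions.

**A1.** Each $f_i$ is measurable in $t$, $f_i(t,0)=0$, and $|f_i(t,x)-f_i(t,x')|\le L\sum_{j\le i}|x_j-x_j'|$, where $L\ge1$ is known.

**A2.** Each $\sigma_i$ is measurable and $|\sigma_i(t)|\le D$, where $D>0$ is known.

A *causal law* assigns to each $w$ a measurable input $u[w]$, equal to zero for $t<0$, such that $w=w'$ on $[0,t]$ implies $u[w]=u[w']$ on $[0,t]$. We consider three possible restrictions.

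- The law has *delay* $h$ if $w=w'$ on $[0,t]$ implies $u[w]=u[w']$ on $[0,t+h]$.
- It has *inter-event time* $\tau$ if every $u[w]$ is right-continuous and piecewise constant, with jumps at least $\tau$ apart.
- It is an *output law* if $u[w']=u[w]$ on $[0,t]$ whenever the input $u[w]$ produces the same $x_1$ on $[0,t]$ under $w'$ as under $w$.

A causal law is *admissible* if it meets two objectives.

**A. Precision:** $|x_1(t)|\le\delta$ for all $w$ and $t\ge0$, where $\delta>0$ is given.

**B. Bounded input:** $U:=\sup_{w,t}|u[w](t)|<\infty$.

Let $U_n^*$ be the infimum of $U$ over admissible laws. Let $h_n^*$ and $\tau_n^*$ be the suprema of their delays and inter-event times. The three quantities are optimized separately. Their counterparts for output laws are denoted by $U_n^o$, $h_n^o$ and $\tau_n^o$.

**Remark 1.** Every well-posed state feedback defines a causal law, whether it is nonlinear, adaptive or hybrid. Every well-posed feedback from $x_1$ defines an output law. A general causal law may also use the present and past values of $f$ and $\sigma$, so it has at least the information supplied by a perfect ESO.

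**Remark 2.** For a follower vehicle, $-x_1$ is the spacing error, $x_2$ and $x_3$ are the velocity and acceleration, and $-\sigma_1$ is the velocity of the predecessor. Further states can describe the actuator. Unlike the vehicle model of Liu et al. (2022), system (2) has uncertainty in every stage and a known input gain.

## 3 Event-triggered control laws with and without an extended state observer

The state feedback is constructed in three steps.

**Step 1: The closed-loop polynomial.** Choose $0<\lambda_1<\dots<\lambda_n$ and write

$$
p(s)=\prod_{j=1}^n(s+\lambda_j)=\sum_{k=0}^nc_ks^k,\qquad \prod_{j=1}^n(\Omega^2+\lambda_j^2)=\sum_{k=0}^nd_k^2\Omega^{2k},\quad d_k>0. \tag{3}
$$

**Step 2: The nominal input.** Set

$$
\alpha(t)=-\sum_{k=0}^{n-1}c_kx_{k+1}(t). \tag{4}
$$

**Step 3: The event-triggered mechanism.** We use the fixed-threshold rule of Liu et al. (2022), together with an enforced waiting time as in Abdelrahim et al. (2016). Let $t_1=0$ and

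$$
\begin{aligned}
t_{k+1}&=\inf\{t\ge t_k+\tau:\ |\alpha(t)-\alpha(t_k)|\ge\vartheta\},\\
u(t)&=\alpha(t_k),\qquad t\in[t_k+h,\ t_{k+1}+h),
\end{aligned} \tag{5}
$$

with $u=0$ on $[0,h)$. This law has delay $h$ and inter-event time $\tau$.

If only $x_1$ is measured, we keep (5) and replace (4) by the ESO-based law

$$
\begin{aligned}
\dot{\hat x}_j&=\hat x_{j+1}+\tbinom{n+1}{j}\lambda_0^j(x_1-\hat x_1),\qquad j<n,\\
\dot{\hat x}_n&=\hat q+u+\tbinom{n+1}{n}\lambda_0^n(x_1-\hat x_1),\\
\dot{\hat q}&=\lambda_0^{n+1}(x_1-\hat x_1),\\
\alpha&=-\hat q-\sum_{k=0}^{n-1}\tbinom nk\lambda_0^{n-k}\hat x_{k+1},
\end{aligned} \tag{6}
$$

with zero initial state and bandwidth $\lambda_0\ge1$.

## 4 Performance analysis and fundamental limits

The reason for the choice (1) is the following coefficient estimate.

**Lemma 1.** If $\lambda_j=A\nu_j$ with $A>0$, then $c_k\le\dfrac{4n}{AL}\,d_{k-1}$ for $k=1,\dots,n$.

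Lemma 1 is proved in Appendix A. It leads to explicit design conditions.

**Theorem 1.** Let A1–A2 hold, and put $S=\sum_j\lambda_j$ and $E=4nD\lambda_2\cdots\lambda_n$. Choose the parameters as follows.

**C1.** $\lambda_j=400n^3\nu_j$ for $j=1,\dots,n$.

**C2.** $0\le h\le1/(12S)$ and $0<\tau\le1/(12S)$.

**C3.** $0<\vartheta\le E/2$.

Then the law (4)–(5) is admissible, and $U\le7E\sqrt{S/\omega}$. From an arbitrary initial state, the same law, without an input limit, gives $\limsup_{t\to\infty}|x_1(t)|\le\delta$.

Theorem 1 is proved in Appendix B.

We now turn to arbitrary laws. For a fixed admissible law, define the amplitudes

$$
M_j=\sup_{w,t}|x_j(t)|,\qquad j=1,\dots,n+1.
$$

Thus $M_1\le\delta$ and $M_{n+1}=U$.

**Lemma 2.** Under A1–A2, every admissible law has the following properties.

(a) All $M_j$ are finite and positive, and $M_2\ge LM_1+D\ge\omega M_1$.

(b) If $1\le j<j+m\le n+1$ and $0\le k\le m$, then $M_{j+k}\le2(2n^2)^kM_j^{1-k/m}M_{j+m}^{k/m}$.

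(c) If the law has inter-event time $\tau$, then $M_{j+1}\le8n^4M_j/\tau$ for $j\le n$.

(d) If the law has delay $h$, $1\le k<i\le n-1$ and $hM_i\ge16M_{i-1}$, then

$$
LM_i\,\frac{(h/2)^{k+1}}{(k+1)!}\le4M_{i-k}.
$$

**Lemma 3.** There is an absolute constant $c_*>0$ such that the following holds for every admissible law under A1–A2. Let $0<a\le1$, $K=\lceil(2/a)\ln(4/a)\rceil$, $K<i\le n+1-K$ and $\lambda>0$. If

$$
M_{i+k}\le M_i\lambda^ke^{ak^2/2}\qquad\text{for all }|k|\le K, \tag{7}
$$

then $\lambda/L\ge c_*a^{3/2}e^{\pi^2/(8a)}$.

Both lemmas are proved in Appendix C. They yield the main result.

**Theorem 2.** Let A1–A2 hold. There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$, $L\ge1$, $D>0$ and $\delta>0$,

$$
n^{-Cn}\le\frac{U_n^*}{D\nu_2\cdots\nu_n}\le n^{Cn},\qquad n^{-C}\le\nu_nh_n^*\le n^C,\qquad n^{-C}\le\nu_n\tau_n^*\le n^C .
$$

The law of Theorem 1 with $h=\tau=1/(12S)$ lies within all three ranges at once. In particular, for fixed $L,D,\delta$,

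$$
\ln U_n^*=\frac\pi3n^{3/2}+O(n\ln n),\qquad \ln h_n^*,\ \ln\tau_n^*=-\frac\pi2\sqrt n+O(\ln n).
$$

Theorem 2 is proved in Appendix D.

**Remark 3.** The constants have a simple interpretation. Time scales separated by the ratio $e^a$ amplify a perturbation by about $e^{\pi^2/(8a)}$. At frequency $Le^z$, the uncertainty has relative size $e^{-z}$. Hence $z$ must increase by about $\pi^2/(8z)$ per stage, so $z^2$ increases by about $\pi^2/4$. This gives (1).

**Remark 4.** Since $\nu_n\ge Le^{\pi\sqrt n/2}$, neither a wider band nor a larger input allows a delay above $n^Ce^{-\pi\sqrt n/2}/L$. The growth of the input is caused by the unknown dynamics. If $\sigma_1$ is the only uncertainty, continuous feedback with $p=(s+\lambda)^n$ and $\lambda=nD/\delta$ keeps $|x_1|\le\delta$ with $|u|\le D(2\lambda)^{n-1}=e^{O(n\ln n)}$. This follows from (B.1) and (B.4) below.

The last theorem measures what the state sensors contribute.

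**Theorem 3.** Let A1–A2 hold and fix $L,D,\delta$. There is an absolute constant $C'$ such that, for all sufficiently large $n$,

$$
e^{n^2/20}\le U_n^o\le e^{C'n^2},\qquad e^{-C'n}\le h_n^o,\ \tau_n^o\le e^{-n/20}.
$$

With suitable parameters, the law (5)–(6) is admissible and has $U\le e^{C'n^2}$ and $h=\tau\ge e^{-C'n}$.

Theorem 3 is proved in Appendix E.

**Remark 5.** The impossibility proofs use uncertainties that switch in time. We make no such claim for time-invariant or slowly varying unknown dynamics, which a controller might learn. The results concern the minimum inter-event time, not the average event rate. The polynomial factors are not optimized, so the bounds describe growth with $n$ and are not tuning rules for low orders.

## 5 Conclusion

For strict-feedback systems with unit control coefficients and time-varying Lipschitz uncertainty, we have found the leading exponents of the optimal input magnitude, input delay and minimum inter-event time. One event-triggered linear law attains all three, and no causal law improves any of them. With output measurement alone, the optimal costs have a strictly higher order, which an ESO attains.

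The leading constants for output laws remain open. It would also be useful to determine the costs for intermediate sets of sensors and for uncertainties with a bounded rate of variation.

## Appendix A. Proof of Lemma 1

Write $\iota=\sqrt{-1}$ and $z^+=\max\{z,0\}$. The polynomial $\prod_j(y+\lambda_j^2)$ has real roots, so Newton's inequalities show that $(d_k)$ is log-concave. Thus $r_k=d_{k-1}/d_k$ is nondecreasing. Since $r_1^{-2}=\sum_j\lambda_j^{-2}$ and $r_n^2=\sum_j\lambda_j^2$,

$$
\lambda_1/\sqrt n\le r_1\le\lambda_1,\qquad r_n\le\textstyle\sum_j\lambda_j. \tag{A.1}
$$

Define

$$
\kappa(y)=\ln(1+e^{-|y|})-\tfrac12\ln(1+e^{-2|y|})=\tfrac12\ln(1+\operatorname{sech}y).
$$

This function is even, decreases with $|y|$, and satisfies $0\le\kappa(y)\le e^{-|y|}$. Also $\int_{\mathbb R}\kappa=2(\pi^2/12-\pi^2/48)=\pi^2/8$.

For $\Omega>0$, put $z=\ln(\Omega/(AL))$. The sum of a nonnegative unimodal function over the positive integers is at most its maximum plus its integral over $[0,\infty)$. The substitution $y=\sqrt{\Lambda^2+\pi^2t/4}$ therefore gives

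$$
\begin{aligned}
\ln\frac{p(\Omega)}{|p(\iota\Omega)|}&=\sum_{j=1}^n\kappa\Big(z-\sqrt{\Lambda^2+\pi^2j/4}\Big)\\
&\le\kappa(0)+\frac8{\pi^2}\int_0^\infty y\,\kappa(z-y)\,dy\ \le\ \frac{\ln2}2+z^++\frac8{\pi^2}.
\end{aligned}
$$

The last step uses $y\le z^++(y-z)^+$. Hence $p(\Omega)\le3.2\max\{1,\Omega/(AL)\}\,|p(\iota\Omega)|$.

Take $\Omega=r_k$, which is at least $AL/\sqrt n$. Then $d_{k-1}\Omega^{k-1}$ is the largest of the numbers $d_m\Omega^m$, so $|p(\iota\Omega)|\le\sqrt{n+1}\,d_{k-1}\Omega^{k-1}$. Since $c_k\Omega^k\le p(\Omega)$,

$$
\frac{c_k}{d_{k-1}}\le3.2\sqrt{n+1}\max\Big\{\frac1\Omega,\frac1{AL}\Big\}\le\frac{4n}{AL}.\qquad\blacksquare
$$

## Appendix B. Proof of Theorem 1

Put $A=400n^3$ and $\mu=4n/(AL)$. Note that $\lambda_j\ge A\omega$, $r_1\ge2$, $c_0=d_0$ and $d_n=1$. Solutions exist for all time by A1 and $\tau>0$.

**Step 1: Closed-loop equations.** Let $\psi=u-\alpha$, so that $\sum_{k=0}^nc_kx_{k+1}=\psi$. In transfer-function notation, (2) gives $x_j=s^{j-1}x_1-\sum_{i<j}s^{j-1-i}q_i$. Solving for $x_1$ yields, for $1\le j\le n+1$,

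$$
x_j=\frac{s^{j-1}}p\psi+\sum_{i=1}^nG_{ji}q_i,\qquad
G_{ji}=\begin{cases}\ \ \ \sum_{k\ge i}c_ks^{k+j-1-i}/p,&j\le i,\\[2pt]-\sum_{k<i}c_ks^{k+j-1-i}/p,&j>i.\end{cases} \tag{B.1}
$$

In particular, $\dot\alpha=-s(1-s^n/p)\psi+\sum_isG_{n+1,i}q_i$.

Extend $\alpha$ by zero to negative times. If $t-h\in[t_k,t_{k+1})$, then either $t-h<t_k+\tau$ or $|\alpha(t-h)-\alpha(t_k)|<\vartheta$. Consequently,

$$
|\psi(t)|\le\vartheta+\int_{t-h-\tau}^t|\dot\alpha|. \tag{B.2}
$$

**Step 2: Frequency estimates.** Let $\operatorname{Re}s=-\omega$. We have

$$
|s+\lambda_j|^2\ge(1-2\omega/\lambda_j)(|s|^2+\lambda_j^2),\qquad \prod_j(1-2\omega/\lambda_j)\ge\tfrac14 .
$$

Thus any product of distinct factors $\sqrt{|s|^2+\lambda_j^2}/|s+\lambda_j|$ is at most 2. By (3), $d_m|s|^m\le2|p(s)|$ for $0\le m\le n$.

Each $G_{ji}$ consists of at most $n$ terms $\pm c_ks^m/p$, where $m=k+j-1-i\in[0,n-1]$. We claim that $d_{j-1}c_k\le\mu d_{i-1}d_m$ for each term.

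- If $k\ge1$, then $i-1$ lies between $j-1$ and $k-1$. Log-concavity gives $d_{j-1}d_{k-1}\le d_{i-1}d_m$, and Lemma 1 applies.
- If $k=0$, then $d_{j-1}d_0\le d_{i-1}d_{m+1}\le d_{i-1}d_m/r_1\le\mu d_{i-1}d_m$.

It follows that

$$
d_{j-1}|G_{ji}|\le2n\mu\,d_{i-1}. \tag{B.3}
$$

We also have the telescoping identities

$$
G_{11}=\sum_j\frac1{\lambda_j}\prod_{l\le j}\frac{\lambda_l}{s+\lambda_l},\qquad s\Big(1-\frac{s^n}p\Big)=\sum_j\lambda_j\prod_{l\le j}\frac s{s+\lambda_l}. \tag{B.4}
$$

Their moduli are at most $2n/\lambda_1$ and $2S$. For $j>1$, $G_{j1}=-c_0s^{j-2}/p$, so $d_{j-1}|G_{j1}|\le2d_0/r_1$. Therefore

$$
D\,d_{j-1}|G_{j1}|\le2nDd_0/\lambda_1=E/2\qquad\text{for all }j. \tag{B.5}
$$

Finally, $|s|^{m+1}/|p|\le2/d_{m+1}\le2S/d_m$. Thus (B.3) and (B.5) for $j=n+1$ also hold with $G_{n+1,i}$ replaced by $sG_{n+1,i}/S$.

**Step 3: Small gain.** Fix $t$ and define

$$
\|g\|^2=\int_0^t2\omega e^{-2\omega(t-t')}g(t')^2\,dt'.
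$$

By Parseval's identity and causality, the bounds of Step 2 are gain bounds in this norm. Let $Y=\max_{j\le n+1}d_{j-1}\|x_j\|$.

Since $r_1\ge2$, A1 gives $d_{i-1}\|f_i\|\le2LY$. By (B.3), the total contribution of the $f_i$ to $d_{j-1}\|x_j\|$ is at most $4n^2\mu LY=Y/25$. The contribution of $\sigma_1$ is at most $E/2$ by (B.5). Since $2n\mu\le1$, the other $\sigma_i$ contribute at most $D\sum_{i\ge2}d_{i-1}\le2Dd_0/r_1\le E/2$.

With $V=2\|\psi\|+Y/25+E$, we obtain

$$
Y\le V,\qquad\|\dot\alpha\|\le SV.
$$

By (B.2), C2 and C3,

$$
\|\psi\|\le\vartheta+(h+\tau)e^{\omega(h+\tau)}\|\dot\alpha\|\le E/2+V/4.
$$

Hence $V\le2E+0.54V$, and so $V\le5E$.

**Step 4: Pointwise bounds.** If $g(0)=0$, integrating the derivative of $e^{2\omega t'}g(t')^2$ gives

$$
g(t)^2\le\|g\|^2+\|g\|\,\|\dot g\|/\omega. \tag{B.6}
$$

Since $\|\alpha\|\le Y+\|\psi\|\le8E$ and $\|\dot\alpha\|\le5SE$, we get $\alpha(t)^2\le49E^2S/\omega$. This proves the input bound.

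Put $\chi=5E/d_0=20nD/\lambda_1$. Then $\|x_1\|\le\chi$ and $\|\dot x_1\|\le(\lambda_1+L)\chi+D$. By (B.6),

$$
x_1(t)^2\le\frac{2\chi^2\lambda_1}\omega\le\frac{800n^2}A\,\frac{D^2}{\omega^2}\le\delta^2 .
$$

If $x(0)\neq0$, the free responses must be added to (B.1), and $|\alpha(0)|$ must be added to (B.2) on $[0,h)$. These terms have norm $O(e^{-\omega t})$. Inequality (B.6) gains the term $e^{-2\omega t}g(0)^2$. The same estimates then bound the upper limit of $|x_1(t)|$. $\blacksquare$

## Appendix C. Proofs of Lemmas 2 and 3

To *switch off* $w$ at $t_0$ means to replace it by zero on $(t_0,\infty)$. By causality, changing $w$ after $t_0$ leaves the trajectory unchanged up to $t_0$. Every such continuation satisfying A1–A2 obeys $|x_j|\le M_j$.

We use Markov's inequality: a polynomial $P$ of degree at most $n$ satisfies $\max|P'|\le(2n^2/T)\max|P|$ on an interval of length $T$ (Borwein and Erdélyi, 1995).

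**Proof of Lemma 2.** (a) and (b). Switch off any $w$ at any $t_0$. Afterwards $x_j^{(m)}=x_{j+m}$. The Taylor polynomial of $x_j$ of degree $m-1$ at $t_0$ is thus bounded by $M_j+T^mM_{j+m}$ on $[t_0,t_0+T]$. For $k<m$, Markov's inequality gives

$$
M_{j+k}\le(2n^2/T)^k(M_j+T^mM_{j+m})\qquad\text{for all }T>0. \tag{C.1}
$$

The case $j=1$, $m=n$ proves finiteness.

Suppose that $L|x_1(t_0)|+D>M_2$ on some trajectory. Continue with $f_1=Lx_1$ and $\sigma_1=\pm D$, taking the sign of $x_1(t_0)$. Then $|x_1|$ grows without bound, a contradiction. Hence $M_2\ge LM_1+D$, which is at least $\omega M_1$ because $M_1\le\delta$.

Now take $j=k=1$ and $m\ge2$ in (C.1). Since $M_2>0$, letting $T\to0$ shows that $M_1>0$, and letting $T\to\infty$ shows that $M_{1+m}>0$. The choice $T^m=M_j/M_{j+m}$ in (C.1) proves (b), the case $k=m$ being trivial.

(c) Every nonzero value of $u$ begins at a jump time $t_0$. Switch off at $t_0$. The jump still occurs, so $u$ keeps this value on $[t_0,t_0+\tau)$. There $x_j$ is a polynomial of degree $m=n+1-j$ whose $m$th derivative is $u$. Hence $U\le(2n^2/\tau)^mM_j$. Apply (b) with $k=1$.

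(d) Choose $w$ and $t_0$ with $|x_i(t_0)|\ge3M_i/4$. Let $x$ be the trajectory switched off at $t_0$. Let $x'$ be the continuation whose only nonzero uncertainty after $t_0$ is $f_{i+1}=L|x_{i+1}|$.

Since $\dot x'_{i-1}=x'_i$, some point of $[t_0,t_0+h/2]$ has $|x'_i|\le4M_{i-1}/h\le M_i/4$. Since $\dot x_i'=x'_{i+1}$, it follows that $\int_{t_0}^{t_0+h/2}|x'_{i+1}|\ge M_i/2$. The two inputs agree until $t_0+h$, so

$$
2M_{i-k}\ge(x'_{i-k}-x_{i-k})(t_0+h)=\int_{t_0}^{t_0+h}\frac{(t_0+h-t)^{k+1}}{(k+1)!}L|x'_{i+1}|\,dt\ge\frac{LM_i}2\frac{(h/2)^{k+1}}{(k+1)!}.\quad\blacksquare
$$

**Proof of Lemma 3.** Choose $w$ and $t_0$ with $|x_i(t_0)|\ge3M_i/4$. We take $x_i(t_0)>0$; otherwise, reverse the signs of the differences below. Let $x$ be the trajectory switched off at $t_0$. Let $x'$ be the continuation whose only nonzero uncertainty after $t_0$ is $f_i=Lx_i$ on $(t_0,t_0+1/(4\lambda)]$. By (7), $M_{i+1}\le2\lambda M_i$, so $x_i'\ge M_i/4$ on this interval.

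Define

$$
\Delta_k(t)=\frac{(x'_{i+k}-x_{i+k})(t_0+t/\lambda)}{M_i\lambda^k},\qquad|k|\le K,\quad t\ge0.
$$

Then $|\Delta_k|\le2e^{ak^2/2}$ and $\Delta_k(0)=0$. For $-K\le k<K$,

$$
\dot\Delta_k=\Delta_{k+1}\quad(k\ne0),\qquad\dot\Delta_0=\Delta_1+g,
$$

where $g\ge0$ is supported in $[0,1/4]$ and $\int g\ge L/(16\lambda)$.

Let $\mathcal L$ denote the Laplace transform. For $\operatorname{Re}s>0$, set $F_-=s\mathcal L\Delta_0$ and $F_+=\mathcal L\Delta_1$. Then, for $1\le k\le K$,

$$
F_--F_+=\mathcal Lg,\qquad F_-=s^{1+k}\mathcal L\Delta_{-k},\qquad F_+=s^{1-k}\mathcal L\Delta_k. \tag{C.2}
$$

Write $s=e^z$ and $z=\xi+\iota\eta$. We work in the rectangle

$$
|\xi|\le X:=2\ln(4/a),\qquad|\eta|\le\varphi:=\pi/2-a,
$$

where $\operatorname{Re}s\ge a|s|/2$. Use $F_-$ on its left half and $F_+$ on its right half. In (C.2), choose $k=\max\{1,\lceil|\xi|/a\rceil\}\le K$. Since $\big|ak-|\xi|\big|\le a$,

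$$
|F_\pm(e^z)|\le\frac4ae^{-k|\xi|+ak^2/2}\le\frac7ae^{-\xi^2/(2a)}.
$$

Introduce the entire function $\Phi(z)=\exp\big(z^2/(2a)-\cosh(z/2)\big)$. In the rectangle, $\operatorname{Re}\cosh(z/2)\ge e^{|\xi|/2}/3$. On the respective halves, therefore,

$$
|F_\pm(e^z)\Phi(z)|\le\frac7a\exp\Big(-\frac{\eta^2}{2a}-\frac{e^{|\xi|/2}}3\Big). \tag{C.3}
$$

On the horizontal sides, $\eta^2/(2a)\ge\pi^2/(8a)-\pi/2$, and $\exp(-e^{|\xi|/2}/3)$ is integrable over $\mathbb R$. On the sides $\xi=\pm X$, we have $e^{X/2}/3=4/(3a)\ge\pi^2/(8a)$. Apply Cauchy's theorem to each half and subtract. By (C.2) and (C.3),

$$
\Big|\int_{-\varphi}^{\varphi}(\mathcal Lg)(e^{\iota\eta})\,\Phi(\iota\eta)\,d\eta\Big|\le C_0a^{-1}e^{-\pi^2/(8a)} \tag{C.4}
$$

for an absolute constant $C_0$.

On this segment, $\Phi(\iota\eta)$ is real and at least $e^{-1-\eta^2/(2a)}$. Also $\operatorname{Re}e^{-st}\ge1/2$ for $|s|=1$ and $0\le t\le1/4$, so $\operatorname{Re}\mathcal Lg\ge\frac12\int g$. Since $\varphi\ge\sqrt a/2$, the left side of (C.4) is at least

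$$
\tfrac12e^{-9/8}\sqrt a\,\frac{L}{16\lambda}.
$$

Rearranging proves the lemma. $\blacksquare$

## Appendix D. Proof of Theorem 2

We have $\omega\le\nu_j\le\omega e^{\pi\sqrt j/2}$. Theorem 1 therefore gives a law with $U\le n^{Cn}D\nu_2\cdots\nu_n$ and $h=\tau\ge1/(4800n^4\nu_n)$.

For the converse, fix any admissible law. Below, $n$ exceeds an absolute constant. Lemma 2(b) with $j=i-1$, $k=1$ and $m=n+2-i$ gives

$$
U\ge(4n^2)^{-n}M_i\,(M_i/M_{i-1})^{n+1-i},\qquad2\le i\le n. \tag{D.1}
$$

Put $\ell=\ln n$ and define

$$
\zeta(t)=\sqrt{(\Lambda+4\ell)^2+\pi^2t/4},\qquad v_j=Ln^{-24}e^{\zeta(j)}\ge n^{-24}\nu_j.
$$

For $0\le t'\le t$,

$$
\zeta(t)-\zeta(t')\le\frac{5(t-t')}{2\zeta(t)}. \tag{D.2}
$$

**Case 1: $\zeta(n)>n/(12\ell)$.** By (D.2), $\zeta(n)\le\Lambda+34\ell$. Hence $\nu_n\le n^{34}\omega$. Also $\Lambda\ge\ln2$ for large $n$, so $D/\delta\ge\omega/2$.

Lemma 2(a) and (D.1) with $i=2$ give $U\ge(4n^2)^{-n}D\omega^{n-1}$. Lemma 2(a),(c) give $\tau\le8n^4/\omega$. If the law has delay $h$, compare $\sigma_1=D$ with $\sigma_1=-D$ for $t>0$, all other uncertainty being zero. The outputs differ by $2Dh$ at time $h$, so $h\le\delta/D\le2/\omega$. All three bounds follow.

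**Case 2: $\zeta(n)\le n/(12\ell)$.** Choose $i$ maximizing

$$
M_j/(v_1\cdots v_{j-1})\qquad\text{over }1\le j\le n-1,
$$

and put $Z=\zeta(i)$. We show that $i$ must be close to $n$.

*Step 1: $i>3\ell Z$.* Suppose otherwise. Then $i\le n/4$, and (D.2) gives $\zeta(2i)\le\Lambda+19\ell$. Thus $v_j\le\omega n^{-5}$ for $j\le2i$. By maximality,

$$
M_{2i+1}/M_i\le(\omega n^{-5})^{i+1}.
$$

Let $\rho=(M_{2i+1}/M_1)^{1/(2i)}$. Lemma 2(a),(b) give $\omega\le4n^2\rho$ and $M_i\le2(2n^2\rho)^{i-1}M_1$. Hence

$$
M_{2i+1}/M_i\ge\big(\rho/(2n^2)\big)^{i+1}\ge\big(\omega/(8n^4)\big)^{i+1}.
$$

These estimates are incompatible for $n>8$.

*Step 2: $i+3\ell Z>n-1$.* Suppose otherwise, and define $a$ by

$$
\pi^2/(8a)=Z-3\ell.
$$

Since $Z\ge4\ell$, we have $a\le1$ and $1/a\le Z\le n$. The integer $K$ of Lemma 3 satisfies $K\le3\ell/a\le3\ell Z$. By Step 1, $K<i\le n-1-K$. Moreover,

$$
\zeta(i-K)^2=Z^2-\pi^2K/4\ge Z^2-6\ell(Z-3\ell)\ge(Z-3\ell)^2.
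$$

Therefore $\zeta'=\pi^2/(8\zeta)\le a$ on $[i-K,\infty)$.

With $\lambda=Ln^{-24}e^{\zeta(i-1/2)}$, this gives $|\ln(v_j/\lambda)|\le a|j-i+\frac12|$ for $j\ge i-K$. Maximality of $i$ and the identity $\sum_{l=0}^{|k|-1}(l+\frac12)=k^2/2$ now imply (7). Lemma 3 yields

$$
n^{-24}e^Z\ge\lambda/L\ge c_*n^{-3/2}n^{-3}e^Z,
$$

which is false for large $n$.

*Step 3: The three bounds.* Put $k=\lceil Z\rceil$. Steps 1 and 2 give $k<i$ and $n-(i-k)\le4\ell Z$. By (D.2), $\zeta(n)-\zeta(i-k)\le10\ell$, so

$$
v:=v_{i-k}\ge n^{-34}\nu_n.
$$

Maximality of $i$ and $M_2\ge D$ give

$$
M_i\ge vM_{i-1},\qquad M_i\ge v^kM_{i-k},\qquad M_i\ge Dv_2\cdots v_{i-1}.
$$

Substitution into (D.1) gives $U\ge(4n^{36})^{-n}D\nu_2\cdots\nu_n$. If the law has inter-event time $\tau$, Lemma 2(c) gives $\tau\le8n^4/v$.

Suppose the law has delay $h$. Either $h<16/v$, or Lemma 2(d) applies. In the second case, $(k+1)!\le n^{k+1}$ gives

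$$
\Big(\frac{vh}{2n}\Big)^{k+1}\le\frac{4v}L\le4e^Z\le(2e)^{k+1}.
$$

In both cases $h\le4en/v$. This completes the uniform bounds.

For fixed $L,D,\delta$, we have $\ln\nu_j=\frac\pi2\sqrt j+O(1)$. Summation gives the asymptotic formulas. $\blacksquare$

## Appendix E. Proof of Theorem 3

**Step 1: Achievability.** Use (5)–(6), and put $\psi=u-\alpha$, $e_j=x_j-\hat x_j$ for $j\le n$, and $e_{n+1}=-\hat q$. Multiply time by $\lambda_0$. Divide $x_j$ and $e_j$ by $\lambda_0^{j-1}$, divide $q_j$ by $\lambda_0^j$, and divide $u,\alpha,\psi$ by $\lambda_0^n$. In the scaled variables, with $e_{n+2}=q_{n+1}=0$,

$$
\dot e_j=e_{j+1}-\tbinom{n+1}je_1+q_j,\qquad\sum_{k=0}^n\tbinom nkx_{k+1}=\psi+\sum_{k=0}^n\tbinom nke_{k+1}. \tag{E.1}
$$

For $m\le N$, the peak-to-peak gain of $s^m/(s+1)^N$ is at most $2^m$. Hence each transfer function in (B.1) with $p=(s+1)^N$ has gain at most $4^N$. This applies to the plant with $N=n$. It applies to the observer error with $N=n+1$, because transposing its matrix and reversing the coordinates gives the corresponding companion matrix.

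On any finite interval $[0,t]$, let $V=\max_j\sup|q_j|+\sup|\psi|$ in the scaled variables. The gain bounds, (2) and (E.1) show that $x_j$ for $j\le n$, $e_j$, $\alpha$ and $\dot\alpha$ are all bounded by $RV$. Here $R=C_1^n$ for an absolute constant $C_1\ge1$. Choose

$$
\lambda_0=4nR\omega,\qquad h=\tau=\frac1{4R\lambda_0},\qquad\vartheta=D\lambda_0^{n-1}.
$$

Then A1, A2 and (B.2) give

$$
V\le\frac{nLRV+D}{\lambda_0}+\frac D{\lambda_0}+\frac V2,
$$

so $V\le8D/\lambda_0$. In the original variables, $|x_1|\le2D/(n\omega)\le\delta$ and $|u|\le8RD\lambda_0^{n-1}$. This proves achievability.

**Step 2: A perturbation hidden from the output.** Fix an admissible output law. We claim that, for large $n$, the conditions

$$
n/2\le i\le n,\quad\lambda\ge L,\quad M_2\le D\lambda,\quad M_i\le D\lambda^{i-2},\quad M_{i+1}\le\lambda M_i \tag{E.2}
$$

imply $\lambda\ge e^{n/6}$. Put

$$
m=i-2,\qquad I=\frac{LM_i}{8\lambda},\qquad\Omega=(I/D)^{1/m}\le\lambda,\qquad T=\frac{(m!)^{1/m}}\Omega\ge\frac m{e\Omega}.
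$$

Choose $w$, switched off at $t_0$, with $|x_i(t_0)|\ge3M_i/4$. As before, we treat the positive sign.

Drive a second copy $x'$ of (2) by the input $u[w]$. Its uncertainty $w'$ equals $w$ up to $t_0$. Afterwards it has $f_i=\gamma x_i$ on $(t_0,t_0+1/(2\lambda)]$, a disturbance $\sigma_1$ chosen below, and no other nonzero terms. For $0\le\gamma\le L$, we have $x_i'\ge M_i/4$ on this interval. By continuity, we can choose $\gamma$ so that the nonnegative pulse $\gamma x_i'$ has integral $I$.

The differences $\Delta_j=x_j'-x_j$, $2\le j\le i$, are iterated integrals of the pulse and do not depend on $\sigma_1$. Thus

$$
0\le\Delta_2\le IT^m/m!=D\quad\text{on }[t_0,t_0+T],
$$

and

$$
\Delta_{i-k}(t_0+T)\ge I(T-1/\lambda)^k/k!,\qquad0\le k\le m. \tag{E.3}
$$

Set $\sigma_1=-\Delta_2$ on $(t_0,t_0+T]$ and $\sigma_1=0$ afterwards. This satisfies A2 and makes $x_1'=x_1$ up to $t_0+T$. Since the law is an output law, $x'$ is the closed-loop trajectory for $w'$ up to that time. Continue it in closed loop.

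After $t_0+T$ both uncertainties vanish, so

$$
\frac d{dt}\Big[e^{-\Omega t}\sum_{k=1}^m\Omega^{k-m}\Delta_{i-k}\Big]=\Omega e^{-\Omega t}\big(\Omega^{-m}\Delta_i-\Delta_2\big).
$$

Integrate over $[t_0+T,\infty)$ and use $|\Delta_j|\le2M_j$. Together with (E.3) and $\Omega(T-1/\lambda)\ge m/e-1$, this gives

$$
D\sum_{k=1}^m\frac{(m/e-1)^k}{k!}\le2M_2+2\Omega^{-m}M_i\le18D\lambda.
$$

Keep only the term $k=\lfloor m/e\rfloor-1$. It gives $18\lambda\ge k^k/k!\ge e^{k-1}/\sqrt k$. Since $k\ge n/(2e)-3$ and $1/(2e)>1/6$, the claim follows.

**Step 3: Impossibility.** Let $\lambda=e^{3n/20}$, which is less than $e^{n/6}$. It suffices to show that a law violating any of the three limits satisfies (E.2) for large $n$.

Suppose $U\le e^{n^2/20}$. Lemma 2(a),(b) give

$$
M_j\le2(2n^2)^{j-1}\max\{1,\delta\}\,e^{n(j-1)/20},\qquad M_{\lceil n/2\rceil}\ge D(4n^2)^{-n}.
$$

There are at least $n/2$ ratios $M_{i+1}/M_i$ with $\lceil n/2\rceil\le i\le n$, and their product is $U/M_{\lceil n/2\rceil}$. One of them is therefore at most $e^{n/10+O(\ln n)}$. For that index, (E.2) holds.

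Suppose instead that the delay or the inter-event time is at least $e^{-n/20}$. In the delay case, Lemma 2(d) with $k=1$ gives

$$
M_{j+1}/M_j\le\max\{16/h,\ 32/(Lh^2)\},\qquad j\le n-2.
$$

In the other case, Lemma 2(c) applies. In both cases these ratios are at most $32e^{n/10}$ for large $n$. Since $M_1\le\delta$, (E.2) holds with $i=n-2$. $\blacksquare$
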